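\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the delay lower bound for partial fork-join systems with exponential slowdowns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ servers fed by a Poisson stream of jobs of rate $\lambda n/k$. A job departs once any $k$ of its replicas have finished, and each replica needs time $X(1+S)$. Here $X$ is the task size of the job, with mean one, and the slowdowns $S$ are independent exponentials of rate $\mu$. Zubeldia proved that the expected delay under every stable admissible policy is at least $1+\mu^{-1}\sum_{i=1}^k(kr^*-i+1)^{-1}$, where $r^*=1/\lambda-1/\mu$.

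First, we prove this theorem in about a page, from one identity for exponential variables, Little's law and Jensen's inequality. The proof also covers policies that are not Markov or that cancel replicas in service, and it gives a strictly larger bound when $kr^*$ is not an integer.

Second, we show separately that the larger bound is the optimal expected delay up to $o(1)$ as $n\to\infty$, provided that $r^*>1$, $k=o(n)$ and $\E[X^2]<\infty$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Suppose that a job made of $k$ equal tasks can be encoded into any number of replicas, any $k$ of which suffice to complete it. If servers slow down at random, extra replicas shorten the job, because the slowest ones need not be waited for. They also occupy servers that other jobs could use. A controller can manage this tradeoff in many ways: it can stagger the replicas, react to early completions, or treat small and large jobs differently.

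Zubeldia \cite[Theorem 3.2]{Z} showed how little all this freedom can achieve when slowdowns are exponential and independent of task sizes. With arrival rate $\lambda n/k$, unit mean task size and mean slowdown $1/\mu$, the steady-state delay $W$ under any stable policy in his admissible class satisfies
\begin{equation}\label{eq:original}
 \E[W]\ \ge\ 1+\frac1\mu\sum_{i=1}^k\frac{1}{kr^*-i+1},
 \qquad r^*\triangleq\frac1\lambda-\frac1\mu .
\end{equation}
This universal bound is the central theorem of \cite{Z}, and it underlies the conclusion that $r^*$ replicas per task is the right amount of redundancy in a large system. Our purpose is to give it a short proof.

\subsection{Previous work}

The model in which a service time is the product of a job size and a server slowdown is due to Gardner, Harchol-Balter, Scheller-Wolf and Van Houdt \cite{GHSV}. The tradeoff between latency and server time was studied by Joshi, Soljanin and Wornell \cite{JSW}. For shifted exponential service times, Akta\c{s}, Peng and Soljanin \cite{APS} evaluate schemes that add redundancy after a fixed wait, and Badita, Parag and Aggarwal \cite{BPA} evaluate schemes with several launch times. A familiar fact in this literature is that redundancy costs no expected server time when service is purely exponential. Equation \eqref{eq:area} below is a form of this fact.

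The only proof of \eqref{eq:original} that we know is the original one \cite[Appendices A and C]{Z}. It sorts jobs and replicas into $k+1$ phases and then takes four steps.
\begin{enumerate}
\item For each task size and each phase, flow balance and Little's law bound the time that a typical replica spends in the phase.
\item A comparison of hazard rates transfers this bound from a typical replica to a typical job.
\item For finitely many task sizes, a convex program allocates the servers among the sizes.
\item A coupling with discretized systems, and a limit, handle general task sizes.
\end{enumerate}
We keep three ideas from that proof. We split each service into a deterministic and an exponential part. We count the replicas that get through the first part (called \emph{useful} in \cite{Z}), of which $i-1$ are gone before the $i$-th completion. And we use the capacity constraint only in expectation. Our one lemma is a case of the classical compensation formula for point processes \cite{Br}, and we prove it directly.

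For the matching upper bound, we take from \cite{Z} the idea of a randomly rounded number of replicas just below the critical level, and the use of an infinite-server comparison. The queueing rule is the Modified-FCFS rule of Hong and Wang \cite{HW}, who analyzed it by a workload drift argument for multiserver jobs with exponential service times. Quadratic drift bounds of this kind go back to Kingman \cite{K}.

\subsection{Our contribution}

\begin{enumerate}
\item We prove \eqref{eq:original} by following a single job. Let $X$ be its task size, and let $R$ be the number of its replicas that get through the deterministic part of their service. One identity, used twice, shows that the job consumes at least $\E[XR]+k/\mu$ units of server time on average, and that its expected delay is at least $\E[Xh_k(R)]$ for an explicit convex function $h_k$. Little's law and Jensen's inequality finish the proof. There are no phases and no typical replica, and the hazard rate comparison, the convex program and the discretization all disappear.
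\item The same proof gives more. It needs neither the Markov assumption of \cite{Z} nor the ban on cancelling replicas in service. Also, because $R$ is an integer, $h_k$ can be replaced by its linear interpolation. This closes the gap left in \cite[Remark 3.2 and Section 3.3]{Z} when $kr^*$ is not an integer.
\item To make the optimality statement self-contained, we show that one simple policy attains the improved bound asymptotically, in expected delay, when $r^*>1$, $k=o(n)$ and $\E[X^2]<\infty$. The proof of the lower bound does not use this part.
\end{enumerate}
We do not treat the second model of \cite{Z}, in which slowdowns depend on task sizes.

\subsection{Outline of the paper}

Section \ref{sec:model} describes the model, Section \ref{sec:results} states the results, and Section \ref{sec:conclusions} lists some open questions. The whole proof of the lower bound is Appendix \ref{app:lower}. Appendices \ref{app:upper} and \ref{app:limit} prove the upper bound.

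\section{Modeling assumptions and performance metrics}\label{sec:model}

There are $n$ servers, each working on one replica at a time from its own FIFO queue. Fix an integer $1\le k\le n$. Jobs arrive according to a Poisson process of rate $\Lambda\triangleq\lambda n/k$, with i.i.d.\ task sizes $X\ge0$ of mean one. When $k$ replicas of a job have finished, the job departs and its other replicas are removed. We number the replicas of a job in the order in which they enter service.

\begin{assumption}\label{ass:exp}
The $j$-th replica of a job with task size $X$ needs $X(1+S_j)$ units of service. The slowdowns $S_j$ are exponential with rate $\mu$. They are independent across replicas and jobs, and independent of the arrival times and task sizes.
\end{assumption}

\subsection{Admissible control policies}

A policy creates replicas, assigns them to servers and cancels them. As in \cite{Z}, it may hold a job for a while without creating any replica.

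\begin{definition}\label{def:admissible}
A policy is \emph{admissible} if its decisions depend only on the history observed so far (arrivals, task sizes, completions and its own actions) and on independent randomization.
\end{definition}

Thus a policy learns about a slowdown only by seeing whether the replica has finished. The admissible policies of \cite{Z} have this property and meet two further requirements: their extended queue state is Markov, and they never cancel a replica in service before its job departs.

\subsection{Stability and performance metric}

By a \emph{steady state} we mean a time-stationary version of the system in which every job eventually departs. Expectations about a job refer to a typical arrival in such a system. Its \textbf{delay} is $W=W^s+W^q$. The \textbf{service time} $W^s$ is the time during which at least one of its replicas is being served, and the \textbf{queueing delay} $W^q$ is the rest. Its \textbf{server time} $V$ is the total service given to all its replicas, finished or not.

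Following \cite{Z}, a Markov policy is \emph{stable} if its state process has a unique invariant distribution. Started from that distribution, the system is in a steady state unless jobs have a positive probability of never departing. In that case $\E[W]=\infty$ and there is nothing to prove.

By Little's law, the mean number of busy servers in a steady state is $\Lambda\E[V]$. This is at most $n$, so
\begin{equation}\label{eq:budget}
 \E[V]\le k/\lambda .
\end{equation}

\section{Independent exponential slowdowns}\label{sec:results}

Assumption \ref{ass:exp} is in force from now on. For real $y\ge k$, let
\[
 h_k(y)\triangleq1+\frac1\mu\sum_{i=1}^k\frac1{y-i+1},
\]
and let $\bar h_k$ be the function that equals $h_k$ at the integers and is linear between consecutive integers. Since $h_k$ is decreasing and strictly convex, $\bar h_k$ is decreasing and convex, and $\bar h_k\ge h_k$ with equality exactly at the integers.

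\subsection{Delay lower bound}

\begin{theorem}\label{thm:lower}
Fix $1\le k\le n$ and any task size distribution with mean one. Under Assumption \ref{ass:exp}, in any steady state of any admissible policy, we have $r^*\ge1$ and
\[
 \E[W]\ \ge\ \E[W^s]\ \ge\ \bar h_k(kr^*)\ \ge\ 1+\frac1\mu\sum_{i=1}^k\frac1{kr^*-i+1}.
\]
\end{theorem}

See Appendix \ref{app:lower} for the proof. The inequality between the two ends is \cite[Theorem 3.2]{Z}. Bounding the sum below by the integral of $1/x$ over $[kr^*-k+1,\,kr^*+1]$ also recovers \cite[Corollary 3.3]{Z}.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:lower},
\[
 \E[W]\ge1+\frac1\mu\log\frac{r^*+1/k}{r^*-1+1/k}.
\]
For $r^*>1$, the right side tends to $1+\mu^{-1}\log\big(r^*/(r^*-1)\big)$ as $k\to\infty$.
\end{corollary}

\begin{remark}
The interpolation matters for small $k$. For $k=\mu=1$ and $\lambda=2/5$, it raises the bound from $5/3$ to $7/4$. For fixed $k$ and $r^*>1$, the value $\bar h_k(kr^*)$ is exactly the limiting expected service time stated in \cite[Theorems 3.4 and 3.5(i)]{Z} for the FREC policy ($k=1$) and the DQ policy of that paper. So no admissible policy improves on those limits, whether or not $kr^*$ is an integer.
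\end{remark}

\subsection{Asymptotically optimal policies}

\paragraph{Description of the policy}
Fix a real number $r$ with $1<r<r^*$, and put
\[
 b\triangleq\lceil kr\rceil,\qquad \delta\triangleq\lambda(r^*-r).
\]
Under the policy $\Pi(r)$, jobs wait at the dispatcher in order of arrival. Whenever a job is waiting and at least $b$ servers are idle, the oldest waiting job draws an independent number $R\in\{\lfloor kr\rfloor,\lceil kr\rceil\}$ with mean $kr$, and starts $R$ replicas on idle servers. No replica is cancelled before its job departs. This policy is also admissible in the narrower sense of \cite{Z}.

\paragraph{Main results}
For $L\ge0$, let $\tau(L)\triangleq\E\big[\big((X(1+S_1)-L)^+\big)^2\big]$. If $\E[X^2]<\infty$, then $\tau(0)<\infty$ and $\tau(L)\to0$ as $L\to\infty$.

\begin{theorem}\label{thm:upper}
Suppose that $1<r<r^*$ and $b\le\delta n/2$. Then $\Pi(r)$ is stable, and
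\[
 \E[W^s]=\bar h_k(kr),\qquad \Prob(W^q>0)\le\frac2\delta\sqrt{\frac bn}.
\]
If also $\E[X^2]<\infty$, then for every $L\ge0$,
\begin{equation}\label{eq:wait}
 \E[W^q]\le\frac1\delta\left(\tau(0)\frac bn+2L\sqrt{\frac bn}+\tau(L)\right).
\end{equation}
\end{theorem}

See Appendix \ref{app:upper} for the proof. We now let $n\to\infty$, with $k=k_n$, keeping $\lambda$, $\mu$ and the law of $X$ fixed.

\begin{corollary}\label{cor:optimal}
Suppose that $r^*>1$ and $k_n=o(n)$. There is a sequence $r_n\to r^*$ such that $\Pi(r_n)$ is stable for all large $n$ and satisfies
\[
 \E[W_n^s]-\bar h_{k_n}(k_nr^*)\to0,\qquad \Prob(W_n^q>0)\to0 .
\]
If $\E[X^2]<\infty$, the sequence can be chosen so that also $\E[W_n^q]\to0$. In that case the infimum of the steady-state expected delay over admissible policies is $\bar h_{k_n}(k_nr^*)+o(1)$.
\end{corollary}

See Appendix \ref{app:limit} for the proof.

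\begin{remark}
The corresponding results on queueing delay in \cite{Z} assume a finite moment of order $2+\epsilon$ and $k_n=O(n^\beta)$ with $\beta<1/5$, and give convergence in expectation only for $k_n=1$. They concern FREC and DQ, which dispatch every job on arrival, whereas $\Pi(r)$ keeps a central queue. We do not reprove the statements about those two policies.
\end{remark}

\subsection{Main takeaways}

The lower bound sees a policy through the single number $\E[XR]$. The exponential parts of the services cost $k/\mu$ per job on average, whatever the policy does. This leaves at most $kr^*$ of the budget $k/\lambda$ for the deterministic parts. By convexity, the best use of that remainder is to give all jobs the same number of replicas, up to rounding.

\section{Conclusions and future work}\label{sec:conclusions}

With independent exponential slowdowns, the universal delay bound is a statement about one job with a budget of expected server time. Viewed this way it has a short proof, which also finds the correct value when $kr^*$ is not an integer. We leave three questions open.
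\begin{itemize}
\item[(i)] How fast does the optimal delay approach $\bar h_k(kr^*)$ for fixed $k$?
\item[(ii)] What is the optimal delay when $k$ is proportional to $n$?
\item[(iii)] Does the expected queueing delay of DQ itself vanish, as conjectured in \cite{Z}?
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Follow a typical job, with task size $X$, from its arrival at time $0$. Call one of its replicas \emph{ready} at time $t$ if it entered service before $t-X$ and has not left service before $t$. Define:
\begin{itemize}
\item $A(t)$, the number of replicas that are ready at time $t$;
\item $A_i$, the value of $A$ when the job has its $i$-th completion (the finishing replica is counted);
\item $R$, the number of replicas that are ever ready.
\end{itemize}
A replica must be ready in order to finish, so $A_i\ge1$ and $R\ge k$. On the event $X=0$ we use the conventions $A\equiv0$, $A_i=1$ and $R=k$.

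A ready replica finishes at rate $\mu/X$, whatever the policy does. The lemma records this fact.

\begin{lemma}\label{lem:identity}
For every function $g:\{0,1,2,\dots\}\to[0,\infty)$,
\[
 \E\int_0^\infty A(t)\,g(A(t))\,dt=\frac1\mu\,\E\Big[X\sum_{i=1}^kg(A_i)\Big].
\]
\end{lemma}

\begin{proof}
Fix $j$, and condition on all the randomness other than $S_j$. This determines $X$ and the time $T$ at which replica $j$ enters service. The replica contributes to neither side unless $X>0$ and $T<\infty$, so assume both. Consider the auxiliary run of the system in which replica $j$ never finishes. In that run, let
\[
 \varphi(t)\triangleq g(A(t))\,\one\{\text{replica $j$ is ready at $t$}\}.
\]
This function does not depend on $S_j$. By admissibility, the true run agrees with the auxiliary one before time $C\triangleq T+X+XS_j$. Since $C-T-X$ is exponential with rate $\mu/X$,
\[
 \E\int_0^C\varphi(t)\,dt=\int_{T+X}^\infty\varphi(t)\,e^{-\mu(t-T-X)/X}\,dt=\frac X\mu\,\E[\varphi(C)].
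\]
The integral on the left is the integral of $g(A(t))$ over the times when replica $j$ is ready in the true run. Because $C$ has a density, it almost surely avoids the finitely many times at which, in the auxiliary run, replica $j$ is removed or another replica of the job finishes. Hence $\varphi(C)=g(A_i)$ if replica $j$ is the $i$-th to finish, and $\varphi(C)=0$ if it does not finish. Remove the conditioning and sum over $j$.
\end{proof}

Taking $g(a)=1$, and then $g(a)=1/a$ for $a\ge1$, gives
\begin{align}
 \E\int_0^\infty A(t)\,dt&=\frac k\mu, \label{eq:area}\\
 \E\int_0^\infty\one\{A(t)>0\}\,dt&=\frac1\mu\,\E\Big[X\sum_{i=1}^k\frac1{A_i}\Big]. \label{eq:length}
\end{align}

Next, we have three pathwise inequalities:
\begin{equation}\label{eq:paths}
 V\ge XR+\int_0^\infty A(t)\,dt,\qquad
 W^s\ge X+\int_0^\infty\one\{A(t)>0\}\,dt,\qquad
 A_i\le R-i+1 .
\end{equation}
The first holds because each of the $R$ replicas is served for time $X$ before it becomes ready. The second holds because the job is in service for at least time $X$ before any replica is ready. The third holds because $i-1$ of the $R$ replicas have finished before the $i$-th completion.

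The first inequality, with \eqref{eq:area} and the budget \eqref{eq:budget}, yields
\[
 k\ \le\ \E[XR]\ \le\ \frac k\lambda-\frac k\mu\ =\ kr^* .
\]
In particular $r^*\ge1$. The other two inequalities, with \eqref{eq:length}, yield $\E[W^s]\ge\E[Xh_k(R)]$. Finally, $h_k(R)=\bar h_k(R)$ because $R$ is an integer, and $X\,d\Prob$ is a probability measure because $\E[X]=1$. Jensen's inequality under this measure gives
\[
 \E[W^s]\ \ge\ \E\big[X\bar h_k(R)\big]\ \ge\ \bar h_k\big(\E[XR]\big)\ \ge\ \bar h_k(kr^*)\ \ge\ h_k(kr^*).
\]
This proves the theorem. \qed

\begin{remark}
Under an adaptive policy, $R$ can depend on $X$, on the slowdowns of the job and on later arrivals. This does no harm, because we never condition on $R$. It enters only through the pathwise inequalities \eqref{eq:paths}.
\end{remark}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use Little's law in its general form $H=\lambda G$, the PASTA property, and the renewal--reward theorem for regenerative processes; see \cite{As,BB}.

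Under $\Pi(r)$ the $R$ replicas of a job start together, so for $X>0$ all three relations in \eqref{eq:paths} are equalities. Also $R$ is independent of $X$. Equations \eqref{eq:area} and \eqref{eq:length}, applied to a job on its own, give
\[
 \E[W^s]=\E[h_k(R)]=\bar h_k(kr),\qquad
 m\triangleq\Lambda\E[V]=\lambda n\Big(r+\frac1\mu\Big)=(1-\delta)n .
\]
For the analysis, attach to each job on arrival its number $R$ and the times $\sigma_1,\dots,\sigma_R$ for which its replicas will occupy their servers. These marks are i.i.d.\ across jobs, with $\sigma_j\le X(1+S_j)$ and $V=\sum_j\sigma_j$. Let $B$ be the number of busy servers. By the definition of the policy,
\begin{equation}\label{eq:busy}
 \text{if some job is waiting, then}\quad B>n-b\ge m+\delta n/2 .
\end{equation}

\subsection{Stability}

Start from any state with finitely many jobs. Let $G_L(t)$ be the number of replicas in service whose remaining occupation time exceeds $L$. A job adds at most $V$ to the integral of $B$, and at most $\sum_j(\sigma_j-L)^+$ to the integral of $G_L$. So \eqref{eq:busy} and Markov's inequality give
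\[
 \limsup_{t\to\infty}\frac1t\int_0^t\Prob\big(\text{a job is waiting at $s$, or }G_L(s)>0\big)\,ds
 \le\frac m{n-b}+\Lambda\E\sum_j(\sigma_j-L)^+ .
\]
Choose $L$ so large that the right side equals $1-c$ with $c>0$. If no job is waiting at $s$, $G_L(s)=0$, and nothing arrives in $(s,s+L]$, then the system is empty at $s+L$. Hence, from every initial state, the expected fraction of $[0,t]$ spent empty has lower limit at least $ce^{-\Lambda L}$.

The probability of ever emptying is therefore bounded below uniformly in the initial state, so it equals one by the Markov property. The system regenerates each time it empties. Empty periods have finite mean and take up a positive fraction of time, so the cycles have finite mean. Thus there is a unique invariant distribution, and every job departs. From now on the system is stationary.

\subsection{Probability of waiting}

Let $N$ be the number of replicas that would be in service at time $0$ if every job had started on arrival. A job of age $u$ contributes $\#\{j:\sigma_j>u\}\le b$ to $N$. The mean and variance formulas for a sum over a Poisson process give
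\[
 \E[N]=m,\qquad \operatorname{Var}(N)=\Lambda\int_0^\infty\E\big[(\#\{j:\sigma_j>u\})^2\big]\,du\le bm .
\]
If $B<m$, then no job is waiting, by \eqref{eq:busy}. Every replica counted by $N$ has then started, no earlier than its job arrived, and so is still in service. Thus $B\ge N$ on this event, and
\begin{equation}\label{eq:deficit}
 \E[(m-B)^+]\le\E[(m-N)^+]\le\sqrt{bn}.
\end{equation}
Little's law gives $\E[B]=m$, so $\E[(B-m)^+]$ obeys the same bound. An arrival that finds $B\le n-b$ starts at once. By PASTA and Markov's inequality,
\[
 \Prob(W^q>0)\le\Prob(B-m>\delta n/2)\le\frac2\delta\sqrt{\frac bn}.
\]

\subsection{Expected queueing delay}

Assume that $\E[X^2]<\infty$, and let $L\ge0$ be arbitrary. Let $Q$ be the sum of $V$ over the waiting jobs. Let $U_L$ be the sum of $(\text{remaining occupation time}-L)^+$ over the replicas in service. The total remaining work is $U\triangleq Q+U_0$.

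The queueing delay of a job is independent of its own marks, and $\Lambda\E[R]\le m$. Little's law and the inequality $V^2\le b\sum_j\sigma_j^2$ therefore give
\begin{equation}\label{eq:moments}
 \E[Q]=m\E[W^q],\qquad
 \E[U_L]=\frac\Lambda2\E\sum_j\big((\sigma_j-L)^+\big)^2\le\frac{m\tau(L)}2,\qquad
 \Lambda\E[V^2]\le bm\tau(0).
\end{equation}

The process $U$ decreases at rate $B$ and jumps by an independent copy of $V$ at each arrival. Fix $K>0$, and define $f$ by $f(0)=0$ and $f'(u)=\min(u,K)$. Over a regeneration cycle, the total increase of $f(U)$ equals its total decrease. By PASTA,
\[
 \E[f'(U)B]=\Lambda\E[f(U+V)-f(U)]\le m\E[f'(U)]+\frac\Lambda2\E[V^2].
\]
Considering separately whether or not a job is waiting, we get from \eqref{eq:busy} that
\[
 f'(U)(B-m)\ge\frac{\delta n}2\min(Q,K)-U_0(m-B)^+ .
\]
Combine the last two displays and let $K\to\infty$. Monotone convergence gives
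\[
 \frac{\delta n}2\E[Q]\le\frac\Lambda2\E[V^2]+\E[U_0(m-B)^+].
\]
Since $U_0\le LB+U_L$, we have $U_0(m-B)^+\le Lm(m-B)^++mU_L$. Substituting \eqref{eq:deficit} and \eqref{eq:moments},
\[
 \frac{\delta nm}2\E[W^q]\le\frac{bm\tau(0)}2+Lm\sqrt{bn}+\frac{m^2\tau(L)}2 .
\]
As $m\le n$, this implies \eqref{eq:wait}. \qed

\section{Proof of Corollary \ref{cor:optimal}}\label{app:limit}

Fix $r\in(1,r^*)$. Then $\delta$ is fixed and $b/n\to0$, so Theorem \ref{thm:upper} applies for all large $n$ and gives $\Prob(W_n^q>0)\to0$. If $\E[X^2]<\infty$, letting $n\to\infty$ and then $L\to\infty$ in \eqref{eq:wait} gives $\E[W_n^q]\to0$. By a diagonal argument, these conclusions persist along a sequence $r_n$ that increases to $r^*$ slowly enough.

For every integer $j\ge\lfloor kr\rfloor$,
\[
 h_k(j)-h_k(j+1)=\frac1\mu\Big(\frac1{j-k+1}-\frac1{j+1}\Big)\le\frac1{\mu k(r-1)} .
\]
Consequently
\[
 0\le\E[W_n^s]-\bar h_{k_n}(k_nr^*)=\bar h_{k_n}(k_nr_n)-\bar h_{k_n}(k_nr^*)\le\frac{r^*-r_n}{\mu(r_n-1)}\to0 .
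\]
The statement about the infimum now follows from Theorem \ref{thm:lower}. \qed

\end{document}
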